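# Every Function of $m$ Bits Has Bounded Randomness Capacity against One Curious Party

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Abbe proposed to measure the complexity of a function by the entropy that $m$ parties must spend to compute it securely. We study the capacity version of this cost, in which many evaluations are performed together. Suppose that $m\ge3$ parties hold one bit each, one party receives the output, and security is required against one honest-but-curious party. We prove that every function can then be computed with zero error, perfect security and a universal constant number of random bits per evaluation. In contrast, a single evaluation of almost any Boolean function costs at least $m-O(\log m)$ bits. The upper bound uses blocks of exponential length and unbounded computation. It extends to coalitions of size $t<m/2$, with a constant depending only on $t$. For uniform inputs, one curious party and a vanishing leakage rate, $3+o(1)$ bits suffice for every function, and the capacity of real summation tends to exactly one bit as $m\to\infty$.

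## I. Introduction

Suppose that $m$ parties answer a long list of yes-or-no questions. For each question, one designated party is to learn $f(x_1,\dots,x_m)$, where $x_i$ is the answer of party $i$. For instance, $f$ may count the positive answers. The parties have private links and private coins, and nobody may learn anything else. How much randomness does each question consume? Must this amount grow with the number of parties, or with the complexity of $f$?

The general protocols of [2], [3] spend randomness on every multiplication gate of a circuit for $f$. Lee and Abbe [1] considered the least entropy $\rho(f)$ needed for one evaluation. They found the value $1$ for XOR, conjectured $\log m$ for the real sum, and asked how $\rho$ scales for polynomials. Data, Prabhakaran and Prabhakaran [4] proved the conjecture for $m=3$, also for blocks of evaluations.

For general functions, the known protocols with little randomness are tied to circuit size. Kushilevitz, Ostrovsky and Rosén [5] showed that a Boolean function can be computed with $O(1)$ coins exactly when it has linear-size circuits. Dittmer and Ostrovsky [6] need only two coins, but use additional parties for every gate. Amortized randomness was studied for XOR in [7], and Sun [8] recently determined the capacity of summation over a finite field. For an arbitrary function, the best amortized bound that we can derive from earlier work is $O(m)$. It follows by evaluating many instances through sorting, as in Paul [9], and reusing coins as in [5].

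Our main result, Theorem 2, replaces $O(m)$ by a universal constant, with perfect security against one party and no additional parties. For Boolean functions it determines the capacity up to a universal factor: a function that depends on $k\ge2$ inputs besides that of the receiver has capacity $\Theta(k/m)$. Circuit size and degree play no role. They do matter for one evaluation, which costs at least $m-4\log m-6$ bits for almost every Boolean function (Theorem 1).

The main difficulty is that equal instances must be brought together, so that they can share one evaluation of $f$, without disclosing how often each instance occurs. We do this by repeatedly separating one half of a set of instances, chosen among those which agree with the majority on the next bit. All the resulting sizes are fixed in advance, and the revealed partition is exactly uniform.

We then turn to memoryless inputs and allow a vanishing leakage rate. Here the constants are explicit: at most $3+6/(m-2)$ for every function, and $1+o(1)$ for the real sum, with a matching converse (Theorem 4). Finally, for $m\ge3$ and functions applied componentwise, we characterize feasibility in the coin-free model of [1].

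Several tools come from earlier work. Shuffling by resharing is from [10], and shuffling data before opening information about them is from [11]. Reusing coins through limited independence goes back to [12], and obtaining small sample spaces from linear constraints to [13]. Our converse follows the information-theoretic approach of [4], [8], [14].

## II. Notation

Logarithms are in base 2, and $[n]=\{1,\dots,n\}$. For a set $C$ of parties, $X_C=(X_i)_{i\in C}$, and $X_{\sim i}$ omits the $i$th input. We write $f^n$ for $f$ applied to $n$ separate instances. A block of instances is an array with one row per instance, and permutations act on its rows.

## III. One-shot Model

We use the model of [1], allowing longer inputs and coalitions.

**Definition 1.** Parties $P_1,\dots,P_m$, with $m\ge3$, have pairwise private links and may privately draw discrete random variables. They follow a protocol with a fixed finite number of rounds. Party $P_i$ holds a string $X_i$ of $a_i$ bits and is to obtain a string $F_i=f_i(X)$ of $b_i$ bits. The inputs are independent and uniform. The view $Y_i$ consists of the input, coins and received messages of $P_i$.

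The protocol is *$t$-secure* if:

- **[Accuracy]** $F_i$ is a function of $Y_i$ for every $i$;
- **[Security]** $I(X;Y_C\mid X_C,F_C)=0$ whenever $|C|\le t$.

Its *cost* is $H(Y_1,\dots,Y_m\mid X)$. For a function $f$ of $m$ bits, $\rho(f)$ is the infimum of the costs of 1-secure protocols in which each party holds one bit and only $P_m$ obtains an output, namely $f(X)$.

Every input has positive probability. Security therefore means that the law of $Y_C$ on input $x$ depends only on $(x_C,f_C(x))$.

List the messages in chronological order, so that each step has a fixed sender and receiver, with empty messages allowed. Let $M$ be the list, and let $M_i$ be the part sent or received by $P_i$. The cost is at least $H(M\mid X)$. The event $\{M=\mu\}$ is an intersection of $m$ events, the $i$th involving only $\mu_i$ and the input and coins of $P_i$. Hence
$$\mathbb P(M=\mu\mid X=x)=\prod_{i=1}^m q_i(\mu_i,x_i) \tag{1}$$
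for some nonnegative functions $q_i$. The same observation gives two standard facts.

- **(F1)** Given $M$, or an initial segment of $M$, the pairs (input, coins) of the different parties are independent.
- **(F2)** In an accurate protocol, $F_i$ is a function of $(X_i,M_i)$. Indeed, this pair determines which coins of $P_i$ are possible, and all of them must give the correct output.

### A. Random functions and polynomials

**Theorem 1.** *Let $V$ be a linear space of functions $\mathbb F_2^m\to\mathbb F_2$ of dimension $D\ge4$, closed under translations of the argument. All but a fraction $2^{-D/(2\log D)}$ of the functions $f\in V$ satisfy*
$$\rho(f)\ge\log D-2\log m-2\log\log D-6.$$

For the space of all functions, the bound is $m-4\log m-6$. For polynomials of degree at most a fixed $d\ge3$, it is $(d-2-o(1))\log m$.

*Proof.* Put $\delta=1/\log D$ and $K=\lfloor D/(4m^2\log^2D)\rfloor$. We may assume $K>4$, as otherwise the bound is negative. Suppose that $f$ has a protocol of cost at most $(1-\delta)\log(K/4)$. Apply Markov's inequality to $-\log\mathbb P(M\mid X)$. It shows that a fraction at least $\delta$ of the inputs $x$ admit a transcript $\mu$ with $\mathbb P(\mu\mid x)\ge4/K$.

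A *record* of $P_i$ consists of its input bit, its output bit (zero if $i<m$) and a value of $M_i$. Call the record *heavy* if that value has probability at least $4/K$ given the two bits. Each party has at most $K$ heavy records. By security, all records of a pair $(x,\mu)$ as above are heavy.

At most $2K$ conversations on a given link occur in heavy records. Replace them by distinct labels in $[2K]$, and list the heavy records in a table with $K$ rows per party, repeating rows if needed. The number of possible tables is at most
$$\big(4(2K)^{m-1}\big)^{mK}\le(2K)^{m^2K}\le2^{\delta D/4}.$$

Choose one row per party so that the labels agree on every link. By (1), these rows describe an execution of positive probability on some input $x$. By (F2), the output bit in the row of $P_m$ is $f(x)$. Thus the table alone determines a set $\Omega$ of density at least $\delta$, together with the values of $f$ on $\Omega$.

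There are $D$ points on which functions in $V$ take arbitrary values, and every translate of this set has the same property. Some translate has at least $\delta D$ points in $\Omega$. A table therefore accounts for a fraction at most $2^{-\delta D}$ of $V$. Outside a total fraction $2^{-3\delta D/4}$, we obtain
$$\rho(f)\ge(1-\delta)\log(K/4)\ge\log K-3.$$
Since $K\ge D/(8m^2\log^2D)$, the result follows. ∎

## IV. Randomness Capacity

**Definition 2.** The *randomness capacity* of a function $f$ of $m$ bits is
$$\bar\rho(f)=\lim_{n\to\infty}\rho(f^n)/n,$$
where $\rho(f^n)$ is defined as above with $n$ input bits per party. The limit exists by subadditivity.

**Theorem 2.** *There is an absolute constant $c$ such that $\bar\rho(f)\le c$ for every $m\ge3$ and every function $f$ of $m$ bits, with any output alphabet. If $f$ is Boolean and depends on exactly $k\ge2$ of $X_1,\dots,X_{m-1}$, then*
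$$\frac{k-1}{m-2}\le\bar\rho(f)\le\frac{ck}{m}.$$

In particular, every Boolean function that depends on all its variables has capacity between $1$ and $c$. The upper bounds follow from a more general statement.

**Theorem 3.** *Let $1\le t<m/2$. Let $f=(f_1,\dots,f_m)$ be arbitrary, with $a=\sum_i a_i\ge1$ and $b=\sum_i b_i$. For every $n\ge m^2\,32^a$, there is a $t$-secure protocol for $f^n$ of cost at most*
$$c_t\,n\,\frac{a+b}{m},$$
*which communicates at most $c_t\,n(a+b)$ bits. One can take $c_t=2^{O(t)}$, and $c_t=(t+1)^{O(1)}$ when $m\ge(t+1)^2$.*

Indeed, a function of $m$ bits takes at most $2^m$ values, so we may take $a+b\le2m$. In the Boolean case, ignoring the irrelevant inputs gives $a+b\le k+2\le2k$. Thus $c=2c_1$ works. We prove the converse first.

### A. The converse

**Lemma 1.** *For any protocol, put $\lambda_i=I(X;Y_i\mid X_i,F_i)$. Then*
$$(m-2)H(M\mid X)\ge I(M;X)-\sum_{i=1}^m\big(H(F_i\mid X_i)+\lambda_i\big).$$

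*Proof.* Let $h=H(M\mid X)$, which we may assume finite. Suppose that the $\ell$th message $M(\ell)$ goes from $P_u$ to $P_v$. Then
$$H(M(\ell)\mid M^{<\ell},X)\le H(M(\ell)\mid M_u^{<\ell},X_u),$$
and, by (F1),
$$H(M(\ell)\mid M^{<\ell})=H(M(\ell)\mid M^{<\ell},X_v)\le H(M(\ell)\mid M_v^{<\ell},X_v).$$
Summing both inequalities over $\ell$ gives
$$2h+I(M;X)=H(M\mid X)+H(M)\le\sum_iH(M_i\mid X_i).$$
Finally,
$$H(M_i\mid X_i)\le H(F_i\mid X_i)+H(M_i\mid X_i,F_i)\le H(F_i\mid X_i)+h+\lambda_i.\qquad∎$$

Consider a 1-secure protocol for $f^n$, where $f$ depends on its $j$th variable and $j<m$. As in [4], $M$ determines the whole input of $P_j$.

To see this, suppose that $\mu_j$ is possible with two different inputs $x_j$ and $x_j'$. Choose inputs $z$ for the other parties such that $f^n(x_j,z)\ne f^n(x_j',z)$. By security against $P_j$, some transcript extending $\mu_j$ is possible on $(x_j,z)$. By (1), it is also possible on $(x_j',z)$. This contradicts (F2).

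Hence $I(M;X)\ge kn$. For Boolean $f$, Lemma 1 gives $(m-2)H(M\mid X)\ge(k-1)n$, which is the lower bound in Theorem 2.

### B. Preliminaries on small sample spaces

Call a random permutation $\sigma$ of $[N]$ *mixing* if, for every $w\in\{0,1,2\}^N$, the word $\sigma w$ is uniform among the rearrangements of $w$. This property is preserved under composition with fixed permutations on either side.

**Lemma 2.**

1. *There is a mixing law supported on at most $10^N$ permutations.*
2. *Let $\nu$ be a law on $K$ points. There is a random vector $(R^1,\dots,R^g)$, taking at most $(gK)^t+1$ values, in which any $\min(t,g)$ coordinates are independent with law $\nu$.*

*Proof.* Given a law on a finite set and $d$ events, Carathéodory's theorem provides a law on at most $d+1$ points that gives these events the same probabilities.

For part 1, start from a uniform permutation and use the $9^N$ events $\{\sigma w=w'\}$. For part 2, start from $\nu^{\otimes g}$ and use the events that fix $\min(t,g)$ coordinates. There are at most $(gK)^t$ of them. ∎

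**Lemma 3.** *Let $N\ge2$ be a power of two, let $S\subseteq[N]$ with $|S|\ge N/2$, and let $\sigma$ be mixing. Define $T$ by requiring that $\sigma(T)$ consist of the first $N/2$ elements of $\sigma(S)$. Then $T$ is uniform among the subsets of $S$ of size $N/2$.*

*Moreover, Boolean circuits of size $O(N)$ can compute the majority of $N$ bits, and can keep just the first $N/2$ ones of an $N$-bit word.*

*Proof.* Fix a candidate $T_0$. Whether $T=T_0$ depends only on the image under $\sigma$ of the three-colouring $(T_0,\ S\setminus T_0,\ [N]\setminus S)$. Its probability is therefore the same as for a uniform permutation.

For the circuits, count the ones along a complete binary tree. The count at the root gives the majority. Give the root the quota $N/2$. Each node passes to its left child the minimum of its quota and that child's count, and passes the remainder to its right child. The quotas at the leaves form the desired word. A node of height $j$ needs $O(j)$ gates, and $\sum_j jN/2^j=O(N)$. ∎

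### C. Preliminaries on shared computation

A *committee* has $s\ge2t+1$ members and a family $\mathcal Q$ of subsets of size $t+1$. We require that every set of $t$ members be disjoint from some $Q\in\mathcal Q$. In general, take $s=2t+1$ and all subsets of size $t+1$. If $m\ge(t+1)^2$, take instead $s=(t+1)^2$ and $t+1$ disjoint subsets.

We use Shamir sharing [15] over a field of characteristic two whose size lies in $(s,2s]$. To *deal* a value, one draws a uniform polynomial of degree at most $t$ with that constant term. Each member receives its evaluation at a distinct nonzero point. The committee has the following operations.

- **Gates.** XOR and NOT are local. For AND, each member deals the product of its two shares, and the members take the Lagrange combination of these sharings. This is the standard degree reduction for [2], and it is valid because $s>2t$.
- **Opening.** The members send their shares to one another.
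- **Shuffling with a law $\nu$.** For each $Q\in\mathcal Q$ in turn, the first member of $Q$ draws a permutation $\sigma_Q\sim\nu$ and tells the rest of $Q$. Each member of $Q$ multiplies its array of shares by its Lagrange coefficient for $Q$, applies $\sigma_Q$, and deals every entry. The sum of these sharings is a sharing of the permuted array.

A shuffle applies the composition $\sigma$ of the $\sigma_Q$. Using their inverses in reverse order, with fresh sharings, applies $\sigma^{-1}$ to any shared array with the same number of rows.

The *expense* of a procedure is the number of bits sent plus the logarithm of the number of possible values of its coins. For some $\gamma=|\mathcal Q|s^{O(1)}$, each gate and each dealt, opened or shuffled bit has expense at most $\gamma$. Drawing and announcing the permutations of a shuffle adds at most $\gamma\log|\operatorname{supp}\nu|$.

### D. The majority-halving protocol

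We first describe a protocol for $L=2^{5a}$ instances. Its *actors* are the $s$ members of a committee and $m$ clients, where client $i$ has the inputs and outputs of $P_i$.

1. Client $i$ draws a uniform pad of $b_iL$ bits, and deals its input bits and pad bits. The committee now shares $L$ input rows of $a$ bits each.
2. The committee shuffles these rows with the uniform law. Let $\pi$ be the resulting permutation and $y(1),\dots,y(L)$ the shuffled rows.
3. The committee runs $\mathrm{Split}([L],0)$, defined below. This partitions $[L]$ into *leaves* known to all members.
4. For each leaf, the committee evaluates a circuit for $f$ on the first row of the leaf. It uses the shared result for every row of that leaf.
5. The committee applies $\pi^{-1}$ to the results, adds the pads, and opens the sums. Its first member sends each client its part, and the client removes its pad.

The procedure $\mathrm{Split}(I,j)$ declares $I$ a leaf if $j=a$ or $|I|=1$. Otherwise it proceeds as follows.

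- (a) Compute in shared form the majority value of bit $j+1$ among the rows in $I$, taking $0$ in a tie. Compute the shared indicator, of length $|I|$, of the set $S\subseteq I$ of rows that have this value.
- (b) Shuffle the indicator with the mixing law of Lemma 2, keep its first $|I|/2$ ones, and undo the shuffle. Open the result, which is the indicator of a set $T\subseteq S$.
- (c) Run $\mathrm{Split}(T,j+1)$ and $\mathrm{Split}(I\setminus T,j)$.

Neither the majority value nor $|S|$ is opened. The shape of the recursion tree and the sizes of its sets do not depend on the data. Each actor can therefore draw all its coins in advance from a fixed finite law. We call these coins its *tape*.

### E. Proof of Theorem 3

**Lemma 4.** *The majority-halving protocol is accurate and has expense $O(\gamma(a+b)L)$.*

*Proof.* In every call $\mathrm{Split}(I,j)$, the rows in $I$ agree on their first $j$ bits. This follows by induction from $T\subseteq S$. All rows of a leaf are therefore equal, which proves accuracy.

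Steps 1, 2 and 5 have the stated expense, since $\log L!\le5aL$. By Lemmas 2 and 3, parts (a) and (b) of a call on $I$ have expense $O(\gamma|I|)$. The sets at a given depth are disjoint, and the depth is at most $5a$. Hence step 3 has expense $O(\gamma aL)$.

A leaf is reached by a sequence of at most $5a$ binary choices, at most $a$ of which increase $j$. No such sequence is a prefix of another. They therefore remain distinct when extended to length $5a$ by choices that do not increase $j$. The number of leaves is thus at most
$$\sum_{i\le a}\binom{5a}{i}\le(5e)^a\le16^a.$$
Every $f$ has a circuit with $O(b2^a)$ gates. Step 4 therefore uses $O(b\,32^a)=O(bL)$ gates. ∎

**Lemma 5.** *Let $A$ be a set of at most $t$ members and $J$ any set of clients. For every fixed value of their tapes, the law of their joint view depends only on the inputs and outputs of $J$.*

*Proof.* We may assume $|A|=t$, by adding members and averaging over their tapes. Fix the input. Let $U$ be the list of shares that $A$ receives in sharings dealt by actors outside $A\cup J$. Each such sharing uses $t$ fresh uniform coefficients, so its $t$ shares in $A$ are uniform whatever value is dealt. By induction over the sharings, $U$ is uniform and independent of all the permutations and pads.

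An opened value and the $t$ shares of $A$ determine all other shares of that value. Consequently, the joint view is a function of the inputs of $J$, the tapes of $A\cup J$, the list $U$, the permutations $\sigma_Q$ with $Q\cap A\ne\emptyset$, and the opened values. The opened values depend only on the input, the permutations and the pads, so they are independent of $U$.

Choose $Q_0\in\mathcal Q$ disjoint from $A$. In every shuffle, condition on all $\sigma_Q$ with $Q\ne Q_0$. Then $\pi$ is uniform, the permutations in step 3 are mixing, and all of these are independent. It remains to find the conditional law of the opened values.

The values opened in step 3 are equivalent to the map $\tau$ that sends each position in $[L]$ to its leaf in the recursion tree. By Lemma 3, given $y$ and the earlier choices, each $T$ is uniform among the subsets of $S$ of size $|I|/2$. This rule does not refer to the order of the positions. Thus, for every permutation $\alpha$ of $[L]$,
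$$\mathbb P(\tau=\tau_0\circ\alpha\mid y=y_0\circ\alpha)=\mathbb P(\tau=\tau_0\mid y=y_0).$$
Since $\pi$ is uniform, the law of $y$ is invariant under permutations of positions. Hence so is the law of $\tau$. The size of each leaf is fixed, and permutations act transitively on the maps with these sizes. Therefore $\tau$ is uniform on these maps, whatever the input.

In step 5, the values opened for clients outside $J$ are uniform and independent of the above, because of their pads. The values opened for $J$ are determined by the outputs and tapes of $J$. ∎

We now reuse the tapes. Let $\Pi$ consist of $m$ independent runs of the majority-halving protocol. It handles $mL$ instances, has expense $O(\gamma(a+b)mL)$, and still satisfies Lemma 5.

Form $g=\lfloor m/s\rfloor\ge m/(2s)$ disjoint committees among the parties. Number the members of each committee by *roles* $1,\dots,s$. Each committee runs $\Pi$ on its own $mL$ instances, and all parties act as clients in every copy.

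For each actor of $\Pi$, its $g$ tapes are drawn together according to part 2 of Lemma 2, independently for different actors. Party $P_i$ draws the tapes of client $i$. The member with role $p$ in the first committee draws the tapes of role $p$, and sends each one to the member with that role in the corresponding committee. Accuracy is unchanged.

*Security.* Let $C$ be a coalition of at most $t$ parties, and let $A$ be the set of roles held by its members. Then $|A|\le t$, and $C$ meets at most $\min(t,g)$ committees. Reveal to $C$ all $g$ tapes of every role in $A$ and every client in $C$. Condition on these tapes, whose law does not depend on the input.

From a committee that it does not meet, $C$ receives only its padded outputs and possibly tapes already revealed. These messages are determined by its outputs and the revealed tapes.

In the committees that $C$ meets, the tapes of all remaining actors are independent and have their original laws. Lemma 5, with $J=C$, applies independently to these copies of $\Pi$. The whole protocol is therefore $t$-secure.

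*Cost.* At most $s+a+b$ actors have nontrivial tapes. If the tape of actor $\beta$ takes $K_\beta$ values, the cost is at most
$$\sum_\beta\big(t\log K_\beta+t\log g+1\big)=O\big(t\gamma(a+b)mL\big),$$
where the sum runs over these actors. This pays for $gmL$ instances, so the cost per instance is $O(st\gamma(a+b)/m)$. The communication per instance, including the distribution of tapes, is $O(\gamma(a+b))$.

For $n\ge m^2L\ge gmL$, repeat the protocol independently and fill the last block with zero inputs. This at most doubles both rates. The two choices of $(s,\mathcal Q)$ give the stated values of $c_t$. ∎

*Remark 1.* Lee and Abbe suggested looking for a logarithmic lower bound for the real sum through inequalities on entropy vectors. Any such argument that also applies to $f^n$, with all input and output entropies multiplied by $n$, bounds $\bar\rho(f)$. By Theorem 2, it cannot give more than $c$ for any function of $m$ bits. This holds for both Shannon-type and non-Shannon-type inequalities, although $\rho$ itself is unbounded by Theorem 1.

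## V. Discrete Memoryless Computations

**Definition 3.** Let the inputs be $n$ independent uniform bits per party, and let only $P_m$ obtain an output. A sequence of protocols is *asymptotically secure* for $f$ if $P_m$ recovers $f^n(X)$ with vanishing error probability and $\lambda_i=o(n)$ for every $i$. Let $\tilde\rho(f)$ be the infimum of $\limsup_n(\text{cost}/n)$ over these sequences.

**Theorem 4.** *For every $m\ge3$ and every function $f$ of $m$ bits,*
$$\tilde\rho(f)\le3+\frac6{m-2}.$$
*For the real sum,*
$$1-\frac{\log m-1}{m-2}\le\tilde\rho(X_1+\dots+X_m)\le1+O(m^{-1/4}\log m).$$
*The protocols have zero error, and $\lambda_i=O(\log n)$ for fixed $m$.*

Both protocols use the following lemma.

**Lemma 6.** *There is a list of $2^{dB}$ permutations of $[B]$ with the following property. If $\pi$ is a uniform entry of the list and $W$ is an independent uniform $B\times d$ binary array, then*
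$$I(W;\pi W)\le2^d\log(B+1)+1.$$

*Proof.* Draw the entries of the list independently and uniformly. Let $\mathcal O(w)$ be the set of row rearrangements of an array $w$. The expected collision probability of $\pi w$ is at most
$$2^{-dB}+1/|\mathcal O(w)|\le2/|\mathcal O(w)|.$$
Entropy is at least minus the logarithm of the collision probability. By Jensen's inequality, some list therefore satisfies $H(\pi W\mid W)\ge\mathbb E\log|\mathcal O(W)|-1$.

There are at most $(B+1)^{2^d}$ sets $\mathcal O(w)$, so $\mathbb E\log|\mathcal O(W)|\ge dB-2^d\log(B+1)$. Since $H(\pi W)=dB$, the claim follows. ∎

In both protocols, $E$ parties act as *evaluators*, each for its own batch of $B$ instances. Thus $n=EB$. For other values of $n$, the fewer than $E$ remaining instances are handled by [2] at bounded cost.

### A. Arbitrary functions

Among $P_1,\dots,P_{m-1}$, choose $E=\lfloor(m-1)/2\rfloor$ evaluators and $E$ other parties, called *relays*, one for each evaluator. We use masks together with their permuted copies, as in [16].

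1. $P_m$ draws $\pi$ from Lemma 6 with $d=m+1$, and sends it to all non-evaluators. For each evaluator $j$ it draws a uniform mask $z_j\in\mathbb F_2^B$. It sends $z_j$ to $j$, and $\pi z_j$ to every evaluator.
2. Let $x_1,\dots,x_m$ be the columns of the batch of evaluator $e$. Each non-evaluator $j$ sends $\pi x_j$ to $e$. Each evaluator $j$, including $e$, sends $x_j\oplus z_j$ to the relay of $e$, which applies $\pi$ and forwards the result.
3. Evaluator $e$ removes the masks, applies $f$ to every row, and sends the results to $P_m$, which undoes $\pi$.

A relay receives only $\pi$ and independently masked columns. A party with no role receives only $\pi$. The messages to $P_m$ are determined by its coins and output. None of these parties has any leakage.

Let $W=(x_1,\dots,x_m,z_e)$. Besides its input, evaluator $e$ sees $z_e$, $\pi W$, and the columns $\pi z_j$ for $j\ne e$. The latter are uniform and independent of $(X,z_e,\pi)$. Hence $\lambda_e\le I(W;\pi W)=O(\log n)$.

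The cost per instance is at most $(m+1+E)/E\le3+6/(m-2)$. ∎

### B. The real summation function

For the converse, let $R_m$ be the coins of $P_m$, and let $j<m$. By (F1) and Fano's inequality,
$$H(X_j\mid M)=H(X_j\mid M,X_{\sim j},R_m)=H(F_m\mid M,X_{\sim j},R_m)=o(n).$$
Hence $I(M;X)\ge(m-1)n-o(n)$. Since $H(F_m\mid X_m)\le n\log m$, Lemma 1 gives the lower bound.

For achievability, we may assume that $m$ is large. Put $k=\lceil\sqrt m\,\rceil$. Divide $P_1,\dots,P_{m-1}$ into $u=\lceil m^{3/4}\rceil$ relays and $E=m-1-u$ evaluators. Assign at most $v=\lceil E/u\rceil$ evaluators to each relay. Also partition these $m-1$ parties into at most $k+2$ groups of size at most $k$, so that no group contains both a relay and an evaluator.

1. For each group $G$, party $P_m$ draws an independent $\pi_G$ from Lemma 6 with $d=|G|$. It sends $\pi_G$ to $G$ and to all relays.
2. For the batch of evaluator $e$, each group $G$ not containing $e$ sends its columns to $e$, permuted by $\pi_G$. The evaluator adds the columns within each group. These permuted group sums, together with the columns still held by the members of $e$'s own group, form at most $2k+1$ *summands*.
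3. $P_m$ draws $v(2k+1)$ independent uniform masks in $\mathbb Z_m^B$. It assigns them so that summands belonging to the same relay have different masks, and sends each holder its masks.
4. Each holder sends its masked summands to the relay of the batch. The relay undoes the permutations, adds the summands of that batch modulo $m$, and sends the result to $P_m$.
5. $P_m$ subtracts the contribution of the masks. This gives $X_1+\dots+X_{m-1}$, whose entries lie in $\{0,\dots,m-1\}$. It then adds its own input.

Only evaluators hold summands, so relays receive no masks. A relay thus sees the permutations and independent uniform columns. The messages to $P_m$ are determined by its coins, input and output.

An evaluator receives masks, the permutation of its own group, and one array $\pi_GW_G$ for each other group $G$, where $W_G$ consists of the columns of $G$ in its batch. The pairs $(W_G,\pi_G)$ are independent. Its leakage is therefore at most $\sum_GI(W_G;\pi_GW_G)=O(\log n)$.

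The cost per instance is at most
$$\frac{(m-1)+v(2k+1)\log m}{m-1-u}=1+O(m^{-1/4}\log m).\qquad∎$$

### C. Protocols without coins

The second model of [1] has i.i.d. instances with an arbitrary joint law, and no coins. The outputs must be recovered with vanishing error, while no party may recover another party's whole input sequence with vanishing error. For three-party XOR, [1] proposes a correlation condition, and asks for converses and for other functions. This weaker security requirement has a complete answer.

**Proposition 1.** *For $m\ge3$ and functions applied componentwise, such protocols exist if and only if a single instance satisfies $H(X_j\mid X_i,F_i)>0$ for all $i\ne j$.*

*Proof.* If one of these entropies vanishes, $P_i$ recovers the sequence of $P_j$ from its own input and output.

Conversely, reserve $\lfloor\delta n\rfloor$ instances and divide the rest into $m$ nearly equal blocks. On block $p$, everyone sends their inputs to $P_p$, which returns the outputs. A party $P_i$ with $i\ne p$ sees only $(X_i,F_i)$ on this block, and $H(X\mid X_i,F_i)>0$.

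We use privacy amplification [17]. For $N$ i.i.d. pairs $(U,V)$ and $r<H(U\mid V)$, a uniformly random function of $U^N$ with $\lfloor rN\rfloor$ output bits is uniform and independent of $V^N$, up to expected total variation $o(1)$. Summing the errors over $i\ne p$, we can fix one function of block $p$, of positive rate, that works against each such $P_i$.

For small enough $\delta$, each $P_p$ uses these bits as its coins in the protocol of [2], over a field of characteristic two, on the reserved instances. Up to total variation $o(1)$, party $P_i$ learns only $(X_i,F_i)$ about these instances. Its probability of guessing all their values of $X_j$ therefore tends to zero. ∎

## VI. Open Problems

We have not optimized the constant in Theorem 2. The largest asymptotic values of $\bar\rho$ and $\tilde\rho$ are unknown, the latter lying between $1$ and $3$. We also do not know whether the real sum has capacity $1+o(1)$ under perfect security. For coalitions, finite-field summation has rate $t(m-1)/(m-t)$ [8], and one may ask whether $O(t)$ suffices for every function of $m$ bits. Finally, it would be useful to know whether blocks of polynomial length can achieve a constant rate.
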